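# Simpler Rounding for Budgeted Allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azar, Birnbaum, Karlin, Mathieu and Nguyen gave a deterministic 3/2-approximation for offline Budgeted Allocation when no bid exceeds the smallest budget. We give a short proof of their theorem under the same assumption. Once bidders with large budgets are split into copies, one greedy pass rounds an optimal vertex of the natural linear program. The analysis counts fractional variables, and uses no forests, matchings or duality. We also give a separate short proof, using one flow computation, of the known ratio 4/3 for arbitrary bids.

## 1 Introduction

A search engine that sells keywords to advertisers can collect from each advertiser no more than its budget. Mehta et al. [1] studied the resulting online problem, and we consider the offline one. An instance of *Budgeted Allocation* has a set $U$ of bidders, a set $V$ of $n$ keywords, rational budgets $B_i>0$ and rational bids $b_{ij}\ge 0$. An *allocation* is a 0-1 vector $\mathbf x$ with $\sum_i x_{ij}\le 1$ for every keyword $j$. The *load* of bidder $i$ is $W_i(\mathbf x)=\sum_j b_{ij}x_{ij}$, and we wish to maximize the *profit* $\sum_i\min(B_i,W_i(\mathbf x))$.

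Azar et al. [2] obtained a 3/2-approximation under the assumption

$$\max_{i,j} b_{ij}\le \min_i B_i. \tag{A}$$

Their algorithm keeps the support of a fractional solution a forest and repeatedly rounds one of four local structures. The loss is bounded by a case analysis. We show that the shape of the support is irrelevant to this theorem: it is enough to know how many variables are fractional.

### 1.1 Our Results

Our main contribution is a new proof that, under (A), there is a deterministic polynomial-time 3/2-approximation (Section 2). As in [2], bids and budgets may vary from bidder to bidder, and the guarantee holds against the linear programming optimum. Apart from the inequalities of Bonferroni and Cauchy–Schwarz, the proof uses one outside fact: an optimal vertex of a linear program over a nonempty polytope can be found in polynomial time [3].

Section 3 is independent of that proof. It adds one textbook tool, the integrality of network flows, and derives the known ratio 4/3 without (A). This also covers the ratio $\sqrt2$ that [2] proves for uniform bids. We do not revisit the hardness result of [2].

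### 1.2 Related Work

Andelman and Mansour [4] obtained the ratio $e/(e-1)$ by rounding the keywords independently, and a ratio of about 1.39 for equal budgets. The ratio 4/3, without (A), is due to Chakrabarty and Goel [5] and to Srinivasan [6]. The former give an iterative rounding algorithm, as well as a primal-dual algorithm with ratio $4/3+\epsilon$. The latter uses dependent rounding. Kalaitzis [7] later went slightly below 4/3 with the configuration LP.

The shortest earlier proof we know of a ratio of 3/2 or better is the 4/3 proof of Kalaitzis et al. [8, Section 3]. Following Shmoys and Tardos [9], it sorts each bidder's keywords into buckets and decomposes the resulting fractional matching into integral ones. It then bounds the loss by truncating the bids in each bucket. Section 2 aims only at the theorem of [2], and needs none of these steps. Nor does it re-solve a linear program, maintain dual variables or correlate the choices for different keywords.

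Section 2 is closest to the equal-budget analysis of [4]. To it we owe the idea that independent rounding does well when the average bidder has few fractional keywords. We add two observations: under (A) all budgets can be brought within a factor 2 of one another, and an averaging argument still gives 3/2 at that spread. The other ingredients are standard. We count fractional variables as Lenstra, Shmoys and Tardos do [10], and our potential is a pessimistic estimator in the sense of Raghavan [11]. The resulting greedy rule discounts bids by the fraction of budget used, in the spirit of [1].

Section 3 shortens the route of [8]. Its prefix constraints are a form of Shmoys–Tardos rounding used by Budish et al. [12]. Chords of the profit function appear in the primal-dual analysis of Kell and Sun [13]. Our only addition there is to optimize the chords directly, which removes the decomposition and the analysis of individual buckets.

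## 2 The 3/2-Approximation Algorithm

### 2.1 High-level Idea

We use the linear program

$$\max \sum_{i\in U} W_i(\mathbf x)\quad\text{s.t.}\quad W_i(\mathbf x)\le B_i\ \ \forall i\in U,\qquad \sum_{i\in U}x_{ij}\le 1\ \ \forall j\in V,\qquad \mathbf x\ge 0,$$

and write $\mathrm{LP}$ for its optimal value. No allocation has profit above $\mathrm{LP}$. Indeed, scaling down the variables of each bidder that is over budget turns an allocation into a feasible point whose value is that profit.

**Splitting bidders.** Assume (A) and that some bid is positive. Scale so that the largest bid is 1, and hence every budget is at least 1. No load can exceed $n$, so we may lower any larger budget to $n$.

Now replace each bidder $i$ by $\lfloor B_i\rfloor\le n$ copies, each with the bids of $i$ and with budget $B_i/\lfloor B_i\rfloor\in[1,2]$. This does not decrease $\mathrm{LP}$, because $x_{ij}$ can be shared equally among the copies. In the other direction, handing $i$ all the keywords allocated to its copies does not decrease the profit. So it suffices to find an allocation of profit at least $\frac23\mathrm{LP}$ when

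$$b_{ij}\le 1\le B_i\le 2\qquad\text{for all } i,j. \tag{1}$$

**Counting fractional variables.** Fix an optimal vertex $\mathbf x^*$ for an instance satisfying (1). Let $F=\{(i,j):0<x^*_{ij}<1\}$, and let $d_i$ be the number of pairs in $F$ that contain bidder $i$. Let $S=\{i: W_i(\mathbf x^*)=B_i\}$ be the set of *saturated* bidders.

**Lemma 1.** $\sum_i d_i=|F|\le 2|S|$.

*Proof.* Let $T$ be the set of keywords that occur in $F$ and whose constraint is tight. The variables of such a keyword sum to 1, so at least two of them are fractional. Thus $|T|\le |F|/2$.

If $|F|>|S|+|T|$, some nonzero vector $\mathbf z$ supported on $F$ satisfies $W_i(\mathbf z)=0$ for all $i\in S$ and $\sum_i z_{ij}=0$ for all $j\in T$. Both points $\mathbf x^*\pm\epsilon\mathbf z$ are then feasible for small $\epsilon>0$, which is impossible at a vertex. Hence $|F|\le|S|+|F|/2$. □

Our analysis will charge bidder $i$ at most a fraction $\frac{d_i}{2(d_i+1)}$ of its load. This fraction is $1/3$ when $d_i=2$. By Lemma 1, the bidders with $d_i>2$ are offset by saturated bidders with $d_i<2$. By (1), the latter have enough load to pay for the former.

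### 2.2 The Algorithm

**Theorem 2 (Azar et al. [2]).** *Under assumption (A), Budgeted Allocation has a deterministic polynomial-time algorithm whose profit is at least $\frac23\mathrm{LP}$. In particular, it is a 3/2-approximation.*

**Algorithm 1** (for instances satisfying (1))

1. Compute an optimal vertex $\mathbf x^*$, and set $\mathbf x\leftarrow\mathbf x^*$.
2. For each keyword $j$ that occurs in $F$, in any order:
   - For each $i$ with $(i,j)\in F$, set $x_{ij}\leftarrow 0$ and compute the discounted bid
   $$g_i=b_{ij}\Big(1-\frac1{B_i}\sum_{k\ne j}b_{ik}x_{ik}\Big).$$
   - If the largest $g_i$ is positive, set $x_{ij}\leftarrow1$ for one bidder attaining it.
3. Return the allocation $\mathbf x$.

Only variables in $F$ ever change. At all times, therefore, the load of bidder $i$ is a sum of $d_i+1$ *pieces* $y_0,\dots,y_{d_i}$. The piece $y_0$ is the sum of the bids $b_{ij}$ with $x^*_{ij}=1$, and the others are the terms $b_{ij}x_{ij}$ with $(i,j)\in F$. The load may come to exceed $B_i$, but each piece stays in $[0,B_i]$. Define

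$$\Phi_i(\mathbf x)=\sum_r y_r-\frac1{B_i}\sum_{r<s}y_ry_s,\qquad \Phi(\mathbf x)=\sum_{i\in U}\Phi_i(\mathbf x).$$

*Proof of Theorem 2.* Split the bidders, run Algorithm 1, and merge the copies. All of this takes polynomial time. By Lemma 3 below, the profit of the output is at least the final value of $\Phi$, which is at least $\Phi(\mathbf x^*)$. By Lemma 4, $\Phi(\mathbf x^*)\ge\frac23\mathrm{LP}$. □

### 2.3 The Potential

**Lemma 3.** *Throughout Algorithm 1 we have $\Phi_i(\mathbf x)\le\min(B_i,W_i(\mathbf x))$ for every $i$, and no iteration of Step 2 decreases $\Phi$.*

*Proof.* Clearly $\Phi_i\le W_i$. Take independent events with probabilities $y_r/B_i$. By Bonferroni's inequality (inclusion–exclusion cut off after the pairs), their union has probability at least $\Phi_i/B_i$. So $\Phi_i\le B_i$.

Now consider the iteration for keyword $j$. As a function of the variables $x_{ij}$ with $(i,j)\in F$, the potential is a constant plus $\sum_i g_ix_{ij}$. Before the iteration these variables are nonnegative and sum to at most 1, so $\sum_i g_ix_{ij}\le\max(0,\max_i g_i)$. After it, equality holds. □

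**Lemma 4.** $\Phi(\mathbf x^*)\ge\frac23\mathrm{LP}$.

*Proof.* Write $W_i$ for $W_i(\mathbf x^*)$. Cauchy–Schwarz gives $\sum_r y_r^2\ge W_i^2/(d_i+1)$. Since $W_i\le B_i$,

$$\frac1{B_i}\sum_{r<s}y_ry_s=\frac{W_i^2-\sum_r y_r^2}{2B_i}\le\frac{d_i}{2(d_i+1)}\,W_i .$$

Hence

$$\Phi_i(\mathbf x^*)\ge\frac23W_i+e_i,\qquad\text{where}\quad e_i=\frac{2-d_i}{6}\cdot\frac{W_i}{d_i+1}.$$

It remains to show that $\sum_i e_i\ge0$. Unsaturated bidders with $d_i\le1$ have $e_i\ge0$. Let $R\supseteq S$ be the set of all other bidders. For $i\in R$, condition (1) shows that $W_i/(d_i+1)$ is at least $1/2$ if $d_i\le1$, and at most $1/2$ if $d_i\ge3$. In both cases, and trivially if $d_i=2$, we get $e_i\ge(2-d_i)/12$. By Lemma 1,

$$\sum_{i\in U} e_i\ \ge\ \sum_{i\in R}\frac{2-d_i}{12}\ \ge\ \frac{2|S|-|F|}{12}\ \ge\ 0. \qquad\square$$

This completes the proof of Theorem 2.

*Remark.* Suppose that, in place of Step 2, we independently give each keyword $j$ to a random bidder, choosing $i$ with probability $x^*_{ij}$. The expectation of $\Phi$ is then $\Phi(\mathbf x^*)$. So for instances satisfying (1), plain independent rounding of an optimal vertex already has expected profit at least $\frac23\mathrm{LP}$.

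## 3 A 4/3-Approximation Algorithm for Arbitrary Bids

We now drop (A) and do not split bidders. Replacing $b_{ij}$ by $\min(b_{ij},B_i)$ changes the profit of no allocation, so assume that $b_{ij}\le B_i$. We use the following fact [14]. If a network with integral lower and upper bounds on its arcs has a feasible flow, then any linear function of the flow is maximized by an integral flow, and one can be found in polynomial time.

**Theorem 5 ([5, 6]).** *Budgeted Allocation has a deterministic polynomial-time 4/3-approximation.*

*Proof.* Let $\mathbf x^*$ be an optimal solution of the linear program. We confine each load to an interval of length $B_i$, and replace the profit on that interval by its chord.

*Rounding.* For each bidder $i$, order the keywords so that its bids are $\beta_{i1}\ge\dots\ge\beta_{in}$, and put $\beta_{i,n+1}=0$. Let $s_{ik}(\mathbf x)$ be the sum of $x_{ij}$ over the first $k$ keywords in this order, and let $f_{ik}=\lfloor s_{ik}(\mathbf x^*)\rfloor$. The polytope

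$$Q=\Big\{\mathbf x\ge0:\ \sum_i x_{ij}\le1\ \ \forall j,\quad f_{ik}\le s_{ik}(\mathbf x)\le f_{ik}+1\ \ \forall i,k\Big\}$$

contains $\mathbf x^*$. Its points are the feasible flows of the following network. The source sends at most one unit to each keyword $j$. Keyword $j$ sends $x_{ij}\in[0,1]$ to node $(i,k)$, where $k$ is its rank for bidder $i$. Node $(i,k)$ sends $s_{ik}(\mathbf x)\in[f_{ik},f_{ik}+1]$ to node $(i,k+1)$, or to the sink if $k=n$. Define

$$m_i=\sum_{k=1}^n(\beta_{ik}-\beta_{i,k+1})f_{ik},\qquad \ell_i(w)=w-\frac{m_i(w-m_i)}{B_i}.$$

Each $\ell_i$ is affine, so we can compute an integral $\mathbf x\in Q$ that maximizes $\sum_i\ell_i(W_i(\mathbf x))$ over $Q$. We return this allocation.

*Analysis.* Summation by parts gives $W_i=\sum_k(\beta_{ik}-\beta_{i,k+1})s_{ik}$. The coefficients are nonnegative and sum to $\beta_{i1}\le B_i$, so $W_i\in[m_i,m_i+B_i]$ throughout $Q$. In particular, $0\le m_i\le W_i(\mathbf x^*)\le B_i$. Thus $\ell_i(w)$ agrees with the concave function $\min(B_i,w)$ at both ends of this interval, and is at most that function in between. Also, $m_i(w-m_i)\le w^2/4$, so $\ell_i(w)\ge\frac34w$ for $0\le w\le B_i$. Therefore

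$$\sum_i\min(B_i,W_i(\mathbf x))\ \ge\ \sum_i\ell_i(W_i(\mathbf x))\ \ge\ \sum_i\ell_i(W_i(\mathbf x^*))\ \ge\ \tfrac34\,\mathrm{LP}.\qquad\square$$
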